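# Rates of Convergence of the $k$-Nearest Neighbor Regressor under Adaptive Sampling Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the $k$-nearest neighbor regressor converges when covariates are chosen in reaction to earlier noisy responses. For $n$ rounds of $\sigma$-smooth sampling in $\mathbb R^d$, the usual variance term $1/k$ becomes, in the worst case and up to universal constants,
$$\min\left\{1,\ \frac{\log(1/\sigma)+\min\{d,\log(n/k)\}}{k}\right\}.$$
The same formula holds when $\log(1/\sigma)$ is replaced by a bound on the Rényi information, of any fixed order above one, between a covariate and the past. It fails for Shannon information: in fixed dimension and for $k\le\sqrt n$, the term then has order $1/\log k$. We deduce the best number of neighbors and the resulting rates for Lipschitz regression functions.

## 1 Introduction

The $k$-nearest neighbor ($k$-NN) regressor predicts a response by the average response of the $k$ closest observations. The method goes back to Fix and Hodges (1951), and its behavior on independent and identically distributed (i.i.d.) data is well understood. It is universally consistent (Stone, 1977). For a Lipschitz regression function on $[0,1]^d$ with $d\ge 2$, its mean squared error is $O(1/k+(k/n)^{2/d})$ (Biau and Devroye, 2015). A suitable $k$ then gives the minimax rate $n^{-2/(d+2)}$ (Stone, 1982). Kulkarni and Posner (1995) obtain cumulative bounds of this kind for arbitrary covariate sequences.

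The term $1/k$ in these results requires that the neighbors be determined independently of the noise. This fails in active learning, in bandit problems, and whenever inputs react to earlier outcomes. The noise of one observation then affects where later observations are placed, and hence whether that observation remains a neighbor.

Several papers study nearest neighbors on such data. Dasgupta (2012) gives conditions for consistency under selective sampling. Reeve, Mellor and Brown (2018) analyze a $k$-NN bandit algorithm with i.i.d. contexts, using confidence bounds with a factor $\log n$. A more general model is $\sigma$-smooth sampling, in which each covariate has a conditional density at most $1/\sigma$ with respect to a fixed measure (Haghtalab, Roughgarden and Shetty, 2024). In this model, Dasgupta and So (2024) obtain consistency and rates for the $1$-NN classifier with noiseless labels.

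The closest work is that of Bhattacharjee, So and Dasgupta (2025), who allow noise. They show that an unrestricted design can create spurious patterns from the noise, and that the $k$-NN classifier is consistent under a smoothing assumption. To our knowledge, the rate of convergence with noisy responses has remained undetermined. In particular, it was not known whether the term $1/k$ survives, or how it depends on $\sigma$, $d$ and $n$.

In this paper, we answer this question with matching upper and lower bounds. For fixed $\sigma$ and $d$, the i.i.d. rate holds with no logarithmic loss in $n$ or $k$. In general, the term $1/k$ is multiplied by the sum $\log(1/\sigma)+\min\{d,\log(n/k)\}$. Thus the dimension enters the variance even when $\sigma$ is a constant, which does not happen for i.i.d. data.

Our upper bound needs only an average bound on a Rényi information. One might expect Shannon information to suffice, as it does for selection bias (Russo and Zou, 2016). We show that it does not. Under bounded Shannon information and for $d\ge3$, the usual choice of $k$ has worst-case error of order $1/\log n$, and the best choice attains only $n^{-1/(d+1)}$, up to logarithmic factors.

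Section 2 sets the notation, Section 3 defines the estimators, and Section 4 lists the conditions. The main results are in Section 5. Section 6 constructs the designs that give the lower bounds, and Section 7 concludes. The technical part of the upper bounds is in the Appendix.

## 2 Context and Notation

In rounds $t=1,\dots,n$, we observe a covariate $X_t\in\mathbb R^d$ and then a response $Y_t$. The pairs $(X_t,Y_t)$ are adapted to a filtration $(\mathcal F_t)_{t\ge0}$. The *design* is the sequence of conditional laws of $X_t$ given $\mathcal F_{t-1}$.

We suppose that these laws have jointly measurable densities $f_t$ with respect to a nonrandom probability measure $\nu$, which we call the *population*. The estimator does not know $\nu$. Put $\iota_t=\log f_t(X_t)$ and, for $0<\theta<\infty$,
$$I_0=\frac1n\sum_{t=1}^n \mathbb E\,\iota_t,\qquad I_\theta=\frac1\theta\log\Big(\frac1n\sum_{t=1}^n\mathbb E\,e^{\theta\iota_t}\Big),\qquad I_\infty=\max_t\operatorname{ess\,sup}\iota_t .$$
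By Jensen's inequality, $I_\theta$ is nondecreasing in $\theta\in[0,\infty]$.

The norm is Euclidean. The letters $c$ and $C$ denote positive universal constants whose values may change from line to line.

## 3 $k$-Nearest Neighbors Estimators

For $t>k$, let $r_t(x)$ be the distance from $x$ to its $k$-th nearest point among $X_1,\dots,X_{t-1}$. Set $W_{ts}(x)=1/k$ if $\|X_s-x\|<r_t(x)$, and $W_{ts}(x)=0$ if $\|X_s-x\|>r_t(x)$. As in Stone (1977), the points at distance exactly $r_t(x)$ share the remaining weight equally. With $m$ denoting the regression function, the $k$-NN estimator and its noiseless counterpart are
$$\widehat m_t(x)=\sum_{s<t}W_{ts}(x)Y_s,\qquad \overline m_t(x)=\sum_{s<t}W_{ts}(x)m(X_s).$$
We study the *variance term* and the mean squared error,
$$\mathrm V=\frac1n\sum_{t=k+1}^n\mathbb E\big[\{\widehat m_t(X_t)-\overline m_t(X_t)\}^2\big],\qquad \mathrm{MSE}=\frac1n\sum_{t=k+1}^n\mathbb E\big[\{\widehat m_t(X_t)-m(X_t)\}^2\big].$$

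For the analysis, let $U_1,\dots,U_n$ be i.i.d. uniform on $[0,1]$ and independent of $\mathcal F_n$. Put $\mathcal G_s=\mathcal F_s\vee\sigma(U_1,\dots,U_s)$ and $\varepsilon_s=Y_s-m(X_s)$. Order the indices $s<t$ lexicographically by $(\|X_s-x\|,U_s)$, and let $T_t(x)$ be the sum of $\varepsilon_s$ over the first $k$ indices. Averaging $T_t(x)/k$ over the $U_s$ gives $\widehat m_t(x)-\overline m_t(x)$. Hence
$$\mathrm V\le\frac1{nk^2}\sum_{t=k+1}^n\mathbb E\,T_t(X_t)^2. \tag{1}$$

We measure a neighborhood by its population mass, as do Chaudhuri and Dasgupta (2014). Define
$$Q(x,z,u)=\nu\{z':\|z'-x\|<\|z-x\|\}+u\,\nu\{z':\|z'-x\|=\|z-x\|\}$$
and $Q_s(x)=Q(x,X_s,U_s)$. If $Z\sim\nu$ and $U$ is an independent uniform variable, then $Q(x,Z,U)$ is uniform on $[0,1]$.

It follows that $Q_s(x)$ has a conditional Lebesgue density given $\mathcal G_{s-1}$. The values $Q_s(x)$, $s<t$, are therefore almost surely distinct, both for fixed $x$ and for $x=X_t$. Their order is then the lexicographic order above. Writing $p_t(x)$ for the $k$-th smallest value, we have almost surely
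$$T_t(x)=\sum_{s<t}\varepsilon_s\mathbf 1\{Q_s(x)\le p_t(x)\}. \tag{2}$$

The upper bounds are proved in three steps. First, we bound the sum in (2) uniformly over a range of thresholds, by chaining. Second, we show that $p_t(X_t)$ is rarely much larger than $k/n$. Hasler (2026) controls survey-weighted $k$-NN through a bound of this kind on the population content of the sample neighborhood; it is a condition there, and here it is derived. Third, we show that few neighbors have a large value of $\iota_s$.

## 4 Conditions

Fix $\theta\in[0,\infty]$ and $D\ge1$. We use the following conditions.

- **(C1)** $Y_t\in[0,1]$ and $\mathbb E[Y_t\mid\mathcal F_{t-1},X_t]=m(X_t)$ for a Borel function $m$ with values in $[0,1]$.
- **(C2)** $I_\theta\le D$ for some population $\nu$.
- **(C3)** $1\le k\le n/265$.
- **(C4)** The covariates lie in $[0,1]^d$, and $m$ is $1$-Lipschitz there.

Condition (C1) makes the errors $\varepsilon_t$ martingale differences with $|\varepsilon_t|\le1$. Later covariates may depend on them in any way.

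Condition (C2) limits the adaptivity. For a uniformly chosen round $t$, compare the joint law of the round, the past and $X_t$ with the law in which $X_t$ is replaced by an independent draw from $\nu$. Then $I_\theta$ is their Rényi divergence of order $1+\theta$. Its infimum over $\nu$ is the information of Sibson (1969), which for $\theta=0$ is Shannon's mutual information.

For example, i.i.d. sampling has $I_\infty=0$, and a design is $\sigma$-smooth exactly when $I_\infty\le\log(1/\sigma)$. If $X_t$ is a point of the unit ball chosen from the past, plus independent $N(0,s^2\mathrm{Id})$ noise, then $I_1\le 1/s^2$ in every dimension, with $\nu=N(0,s^2\mathrm{Id})$.

Condition (C3) leaves enough rounds for the constructions of Section 6, and its constant is not optimized. Condition (C4) is used only for the approximation error.

We write $\mathrm V^*_\theta$ for the supremum of $\mathrm V$ over all processes satisfying (C1) and (C2), for given $n,k,d,D$. We write $\mathrm{MSE}^*_\theta$ for the supremum of $\mathrm{MSE}$ when (C4) is also imposed.

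## 5 Rates of Convergence

**Proposition 1.** *Suppose that (C3) holds and $0<\theta\le\infty$. Put $\Lambda=D+\min\{d,\log(n/k)\}$. Then*
$$c\min\Big\{1,\frac\Lambda k\Big\}\le \mathrm V^*_\theta\le\frac{C}{\min\{1,\theta\}^2}\min\Big\{1,\frac\Lambda k\Big\}.$$

*Proof.* The design of Proposition 4(a) has $I_\theta\le I_\infty\le D$, which gives the lower bound.

For the upper bound, monotonicity lets us assume $\theta\le1$. Put $Z_t=\theta\,T_t(X_t)^2/(340^2k)$. Proposition 5 in the Appendix gives
$$\frac1n\sum_{t>k}\mathbb P(Z_t>\ell)\le10e^{-\theta\ell/2}\qquad\text{for all }\ell\ge4\Lambda.$$
Integrating over $\ell$ yields $n^{-1}\sum_{t>k}\mathbb EZ_t\le4\Lambda+20/\theta$. We conclude with (1) and the bound $\mathrm V\le1$. ∎

For $\sigma$-smooth sampling with $\sigma\le1/e$, take $\theta=\infty$ and $D=\log(1/\sigma)$. The worst-case variance term is then small if and only if $k$ is large compared with $\log(1/\sigma)+\min\{d,\log(n/k)\}$. The behavior at $\theta=0$ is different.

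**Proposition 2.** *Suppose that (C3) holds. Then*
$$c\min\Big\{1,\frac D{\log(ek)}\Big\}\min\Big\{1,\frac n{k^2}\Big\}\le\mathrm V^*_0\le C\min\Big\{1,\ \frac{D+d}{\log(ek)},\ \frac{Dn\log^2n}{k^2}\Big\}.$$
*In particular, for fixed $d$ and $k\le\sqrt n$, the order of $\mathrm V_0^*$ is $\min\{1,D/\log(ek)\}$.*

*Proof.* The lower bound is Proposition 4(b). The upper bound follows from Proposition 6 in the Appendix and from $\mathrm V\le1$, since $(D+d)/\log(ek)\ge1/56$ when $\log k<55d$. ∎

**Corollary 5.1.** *Suppose that (C3) holds and $d\ge3$. Let $\asymp$ denote equality up to factors depending only on $d$ and $\theta$.*

*(a) If $\theta>0$, then*
$$\mathrm{MSE}^*_\theta\asymp\min\{1,D/k\}+(k/n)^{2/d}.$$
*For $D\le n$, the minimum over $k$ has order $(D/n)^{2/(d+2)}$, attained at $k\asymp D^{d/(d+2)}n^{2/(d+2)}$.*

*(b) Let $\theta=0$, with $D$ and $d$ fixed. For $k\asymp n^{2/(d+2)}$, the order of $\mathrm{MSE}^*_0$ is $1/\log n$. The minimum over $k$ lies between constant multiples of $n^{-1/(d+1)}/\log n$ and $n^{-1/(d+1)}\log^2n$. The upper bound is attained at $k\asymp n^{(d+2)/(2d+2)}$.*

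*Proof.* Under (C4), $|\overline m_t(X_t)-m(X_t)|\le r_t(X_t)$. We use the counting argument of Kulkarni and Posner (1995). For $r\le\sqrt d$, divide the cube into at most $(2\sqrt d/r)^d$ cells of diameter at most $r$. Each cell contains $X_t$ for at most $k$ rounds with $r_t(X_t)>r$. Hence
$$\frac1n\sum_{t>k}r_t(X_t)^2\le\int_0^\infty2r\min\Big\{1,\frac kn\Big(\frac{2\sqrt d}r\Big)^d\Big\}dr\le12d\Big(\frac kn\Big)^{2/d}.$$
Therefore $\mathrm{MSE}\le2\mathrm V+24d(k/n)^{2/d}$.

The designs of Proposition 4 have $m\equiv1/2$, so their lower bounds apply to $\mathrm{MSE}$. It remains to show that $\mathrm{MSE}^*_\theta\ge c(k/n)^{2/d}$.

Let $G=\lceil(4n/k)^{1/d}\rceil$, and sample i.i.d. uniformly from the grid $\{1/G,\dots,1\}^d$. On the grid put $m(z)=1/2+\xi_z/(2G)$, with independent fair signs $\xi_z$. This function extends to a $1$-Lipschitz function into $[0,1]$. Let $Y_t=m(X_t)$.

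The expected number of earlier visits to $X_t$ is at most $k/4$, so with probability at least $1/2$ there are at most $k/2$. In that case the coefficient of $\xi_{X_t}$ in $\widehat m_t(X_t)-m(X_t)$ has absolute value at least $1/(4G)$. Averaging over the signs shows that some choice of signs has $\mathrm{MSE}\ge c/G^2\ge c(k/n)^{2/d}$.

Both parts now follow from Propositions 1 and 2 by balancing the two terms. ∎

The dimension appears in Proposition 1 because a design may avoid part of the population. It disappears when the densities are also bounded below.

**Proposition 3.** *Suppose that (C1) holds and $e^{-D}\le f_s\le e^D$ for all $s$. Then, for every $t>k$,*
$$\mathbb E\big[\{\widehat m_t(x)-\overline m_t(x)\}^2\big]\le CD/k,$$
*both for every fixed $x$ and for $x=X_t$.*

*Proof.* We use Lemma 1 and Equations (4) and (5) of the Appendix. Fix $x$ and put $q=\min\{1,4ke^D/(t-1)\}$. If $q<1$, the conditional probabilities of $\{Q_s(x)\le q\}$, $s<t$, sum to at least $4k$. So $\mathbb P(p_t(x)>q)\le e^{-k}$ by (5). This bound is trivial if $q=1$.

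For $u\ge2D+2$, Lemma 1 applies with $B=e^D$ and $\kappa=k$. It gives
$$\mathbb P\big(T_t(x)^2>900ku\big)\le19e^{-u},$$
because the event is empty when $u\ge k$. By (4), the same bound multiplied by $e^D$ holds at $x=X_t$. Integrating over $u$ and averaging over the $U_s$ completes the proof. ∎

## 6 Least Favorable Designs

**Proposition 4.** *Suppose that (C3) holds. There are processes satisfying (C1) and (C4), with $m\equiv1/2$, such that respectively:*

*(a) $I_\infty\le D$ and $\mathrm V\ge c\min\{1,\Lambda/k\}$;*

*(b) $I_0\le D$ and $\mathrm V\ge c\min\{1,D/\log(ek)\}\min\{1,n/k^2\}$.*

Both designs sort responses by bisection. Bisection attacks appear in Ben-Eliezer and Yogev (2020), and turning noise into spurious patterns is the failure identified by Bhattacharjee, So and Dasgupta (2025). The use of batches follows Ben-David, Pál and Shalev-Shwartz (2009). The additional step here is to let one sorted group serve as the neighbors of many later covariates. Sorting then occupies few rounds and costs little information.

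### 6.1 The Common Construction

Fix positive integers $K,H,R$ with $R\le k$ and $265KHk\le n$. Fix distinct vectors $z_1,\dots,z_H$ in the closed unit ball, all with first coordinate greater than some $\delta>0$. Let $e_1$ be the first basis vector.

A *cluster* is a translate of the following set:

- the *hub* $\{\delta ae_1:\ a=i2^{-R},\ 1\le i\le2^R\}$;
- the *spokes* $z_1,\dots,z_H$.

Take $K$ clusters and one further point, the *idle point*, with the $K+1$ centers at mutual distance at least $4$. Rescaling the configuration into $[0,1]^d$ does not change the estimator. The population $\nu$ gives mass $1/2$ to the idle point. It spreads mass $1/4$ uniformly over all hub points and mass $1/4$ uniformly over all spokes. All responses are independent fair bits.

**Sorting.** Each hub receives $R$ successive batches of $b=\lceil32k/R\rceil$ observations, so $Rb\le33k$. The hub keeps an interval, initially $(0,1)$, and places its current batch at the midpoint $a$ of that interval. A batch is *high* if its mean error is at least $1/(4\sqrt b)$. After a high batch the hub keeps the left half of the interval, and otherwise it keeps the right half. Thus every high batch has a larger value of $a$ than every batch that is not high.

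**Schedule.** The schedule is drawn independently across rounds and independently of the responses.

1. In each of the first $264KHk$ rounds, with probability $1/(4H)$, a uniformly chosen hub is called. It receives its next observation unless it has finished.
2. In each of the next $KHk$ rounds, with probability $1/4$, a spoke of a uniformly chosen cluster is sampled.

In all other cases the covariate is the idle point. The choice of the spoke is specified in Sections 6.2 and 6.3, and it has two properties:

- **(S1)** Each spoke is sampled at most $k/4$ times in expectation.
- **(S2)** If $z_j$ can be sampled before $z_i$, with $j\ne i$, then $\|z_i-z_j\|\ge\|z_i\|$.

The density $f_t$ is at most $2$ at the idle point and at most $2^R/H$ at hub points. We claim that
$$\mathrm V\ge c\,KHR/n. \tag{3}$$

To prove this, draw the sequence of responses of each hub in advance. A sum $S$ of $b$ fair signs has $\mathbb ES^4\le3b^2$. The Paley–Zygmund inequality and symmetry give $\mathbb P(S\ge\sqrt b/2)\ge3/32$. The number of high batches of a hub is therefore at most $R$ and has mean at least $3R/32$. With probability at least $1/16$, it is at least $R/32$. The high batches then contain at least $k$ observations, and we call the hub *good*. This event is independent of the schedule.

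Consider a round of the second phase, and condition on the spoke $z_i$ that it samples. The number of calls to its hub is binomial with mean $66k$. By Chebyshev's inequality, the hub is unfinished with probability at most $4/66$. By (S1), the spoke has more than $k/2$ earlier observations with probability at most $1/2$. So with probability at least $(2/5)(1/16)$, the hub is finished and good, and the spoke has at most $k/2$ earlier observations.

The distance $\|z_i-\delta ae_1\|$ is strictly decreasing in $a\in[0,1]$, and it is less than $\|z_i\|$ for $a>0$. By (S2) and the separation of the clusters, the neighbors on this event are first the earlier observations at the spoke and then the high batches. The high batches receive total weight at least $1/2$, and weights are equal within each batch. They therefore contribute at least $1/(8\sqrt b)$ to $\widehat m_t(X_t)-1/2$.

Given the schedule and all hub responses, the errors at the spoke have mean zero. By Jensen's inequality, the conditional mean squared error is at least $1/(64b)\ge R/(2112k)$. Summing over the $KHk$ rounds of the second phase proves (3).

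### 6.2 Smooth Sampling: Proof of Proposition 4(a)

Take a maximal set of unit vectors with positive first coordinate and mutual distances at least $1$. The caps $\{v:\langle v,z\rangle\ge1/2\}$ around its members $z$ cover the open half-sphere. Each cap has normalized surface measure at most $e^{-d/8}$ (Ball, 1997, Lemma 2.2). The set therefore has at least $e^{d/8}/2$ members. Put
$$N=\Big\lfloor\frac n{265k}\Big\rfloor,\quad H=\min\{\lceil e^{d/8}/2\rceil,N\},\quad K=\lfloor N/H\rfloor,\quad R=\min\{k,\lfloor\log_2(e^DH)\rfloor\}.$$
Use $H$ of these vectors as spokes, and choose the spoke uniformly in the second phase. Properties (S1) and (S2) hold, and the density at the spokes is at most $1$. Since $2^R/H\le e^D$ and $2\le e^D$, we have $I_\infty\le D$.

Moreover, $KH\ge N/2\ge n/(1060k)$ and $R\ge\min\{k,(D+\log H)/2\}$. Also,
$$\log H\ge\max\big\{0,\ \min\{d/8-\log2,\ \log(n/k)-\log530\}\big\}.$$
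As $D\ge1$, this implies $D+\log H\ge c\Lambda$. Equation (3) gives the result. ∎

### 6.3 Bounded Shannon Information: Proof of Proposition 4(b)

Put $\eta=\min\{1,D/\log(ek)\}$ and $N=\lfloor\eta n/(265k)\rfloor$. If $N=0$, then $\eta n/k^2<265/k$, and the design of part (a) suffices. Otherwise, put
$$H=\min\{k,N\},\qquad K=\lfloor N/H\rfloor,\qquad R=\min\{k,\lfloor H/\eta\rfloor\},\qquad z_i=2^{-i}e_1 .$$
Divide the second phase into $H$ consecutive stages of $Kk$ rounds, and use spoke $z_i$ in stage $i$. Property (S1) holds. Property (S2) holds because $2^{-j}-2^{-i}\ge2^{-i}$ for $j<i$.

The density at a sampled spoke is $H$, and at most $33Kk$ rounds sample a hub. Since $KHk\le\eta n/265$, $R\le H/\eta$ and $\eta\log H\le D$,
$$I_0\le\log2+\frac{33Kk\,R\log2}n+\frac{KHk\log H}{4n}\le\Big(1+\frac{33}{265}\Big)\log2+\frac D{1060}\le D.$$
Finally, $KH\ge\eta n/(1060k)$ and $R\ge\min\{k,n/(1060k)\}$. Equation (3) gives $\mathrm V\ge c\eta\min\{1,n/k^2\}$. ∎

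## 7 Closing Remarks

We have determined the worst-case variance term of the $k$-NN regressor under smooth sampling, and under every Rényi constraint of order above one, jointly in $n$, $k$, $d$ and $D$. Under a Shannon constraint, the exponent of the best achievable rate changes.

This change is due to the estimator. Consider instead a histogram with $G^d$ fixed cells. The sum of the first $j$ errors in a cell has second moment at most $j$, and it is used for at most one prediction. Under (C1) and (C4), the error of the histogram is therefore $O(d/G^2+G^d\log n/n)$ for every design. This gives the rate $(\log n/n)^{2/(d+2)}$ in fixed dimension.

Some questions remain. For $\theta=0$ and $k>\sqrt n$, our bounds match only up to logarithmic factors, and only for fixed $D$. The populations in Section 6 are discrete and depend on $n$ and $k$, so a prescribed population may allow better rates. Unbounded responses and data-driven choices of $k$ are not covered.

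## Appendix: Propositions 5 and 6

Throughout the Appendix, put
$$M=7^d,\qquad M_*=\min\{M,n/k\},\qquad \tau(y)=\frac1n\sum_{s=1}^n\mathbb P(\iota_s>y).$$
For events $A_t$, write $\overline{\mathbb P}(A_t)=n^{-1}\sum_{t=k+1}^n\mathbb P(A_t)$.

We use two elementary facts. First, let $\varphi(x)\ge0$ be a $\mathcal G_{t-1}$-measurable random function, jointly measurable in $x$. Then
$$\mathbb E\big[\varphi(X_t)\mathbf 1\{\iota_t\le\ell\}\big]=\mathbb E\int\varphi f_t\mathbf 1\{f_t\le e^\ell\}\,d\nu\le e^\ell\int\mathbb E\varphi(x)\,\nu(dx). \tag{4}$$

Second, let $N$ be a sum of adapted indicators, and let $A$ be the sum of their conditional probabilities. Then $\mathbb E\exp\{-N+(1-e^{-1})A\}\le1$ by successive conditioning. Hence
$$\mathbb P(N<k,\ A\ge4k)\le e^{-k}. \tag{5}$$

**Proposition 5.** *Suppose that (C1) to (C3) hold with $0<\theta\le1$. For every $\ell\ge2(D+\log M_*)$, and in particular for every $\ell\ge4\Lambda$,*
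$$\overline{\mathbb P}\Big(|T_t(X_t)|>340\sqrt{k\ell/\theta}\Big)\le10e^{-\theta\ell/2}.$$

**Proposition 6.** *Suppose that (C1) to (C3) hold with $\theta=0$. Then $\mathrm V\le CDn\log^2n/k^2$. If $\log k\ge55d$, then also $\mathrm V\le CD/\log k$.*

The proofs rely on three lemmas.

**Lemma 1.** *Let $(Q_s,\varepsilon_s)_{s\le n'}$ be adapted to $(\mathcal G_s)$, with $Q_s\in[0,\infty]$, $|\varepsilon_s|\le1$ and $\mathbb E[\varepsilon_s\mid\mathcal G_{s-1},Q_s]=0$. Suppose that $\mathbb P(Q_s\in I\mid\mathcal G_{s-1})\le B|I|$ for every bounded interval $I$. Put*
$$N(I)=\sum_s\mathbf 1\{Q_s\in I\},\qquad S(I)=\sum_s\varepsilon_s\mathbf 1\{Q_s\in I\}.$$
*Let $\kappa,q>0$ and $u\ge1$ satisfy $n'Bq\le\kappa e^u$. With probability at least $1-18e^{-u}$,*
$$|S([0,p])|\le30\sqrt{\kappa u}\quad\text{for all }p\le q\text{ such that }N([0,p])\le\kappa.$$

*Proof.* If $\kappa\le u$, the claim follows from $|S|\le N$. Assume $\kappa>u$. Put $h=\kappa/(n'B)$ and $K=\lfloor q/h\rfloor+1\le2e^u$. Let $J\ge0$ be the largest integer with $4^Ju\le\kappa$.

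For $0\le j\le J$, divide $(0,Kh]$ into $K2^j$ intervals of length $h2^{-j}$, said to have depth $j$. For each of them, the conditional probabilities of $\{Q_s\in I\}$ sum to at most $v_j=\kappa2^{-j}$. Put $u_j=2u+j$. Since $v_j\ge2^ju$, we have $u_j\le2v_j$. The maximality of $J$ gives $v_J\le2\sqrt{\kappa u}$.

*Initial segments.* By Hoeffding's lemma, $\mathbb E\exp\{\lambda S(I)-\lambda^2N(I)/2\}\le1$ for every $\lambda$. Taking $\lambda=\pm2\sqrt{u/\kappa}$ gives
$$\mathbb P\big(N(I)\le\kappa,\ |S(I)|>2\sqrt{\kappa u}\big)\le2e^{-2u}.$$
The union of these events over $I=[0,ih]$, $0\le i<K$, has probability at most $4e^{-u}$.

*Increments.* For $I$ of depth $j$ and $|\lambda|\le1$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives $\mathbb Ee^{\lambda S(I)}\le e^{\lambda^2v_j}$. Taking $\lambda=\pm\sqrt{u_j/(2v_j)}$ gives
$$\mathbb P\big(|S(I)|>3\sqrt{u_jv_j}\big)\le2e^{-u_j}.$$
The union over depths $1$ to $J$ has probability at most $4e^{-u}\sum_{j\ge1}(2/e)^j\le12e^{-u}$.

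*Remainders.* For $I$ of depth $J$, we have $\mathbb Ee^{N(I)}\le e^{2v_J}$, so $\mathbb P(N(I)>4v_J)\le e^{-u_J}$. The union over these intervals has probability at most $2e^{-u}$.

Suppose that none of these events occurs, and let $p\le q$ satisfy $N([0,p])\le\kappa$. The set $[0,p]$ is the disjoint union of an initial segment $[0,ih]$, at most one interval of each depth $1,\dots,J$, and a subset of one interval of depth $J$. The initial segment contains at most $\kappa$ points. Therefore
$$|S([0,p])|\le\sqrt{\kappa u}\Big(2+3\sum_{j\ge1}\sqrt{(2+j)2^{-j}}+8\Big)\le30\sqrt{\kappa u},$$
because the series is less than $6$. ∎

For $0<q\le1$, define $w(x,z)=\mathbb P(Q(x,z,U_1)\le q)$. For a finite measure $\alpha$, write $\alpha w(x)=\int w(x,z)\,\alpha(dz)$. In particular, $\nu w(x)=q$ for every $x$. The next lemma is a two-measure form of the cone argument of Stone (1977) and Devroye and Györfi (1985).

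**Lemma 2.** *For every $z\in\mathbb R^d$, every finite measure $\alpha$ and every $\kappa>0$,*
$$\int w(x,z)\,\nu(dx)\le Mq,\qquad \alpha\{x:\alpha w(x)\le\kappa\}\le M\kappa/q.$$

*Proof.* We first show that
$$\int w(x,z)\mathbf 1\{\alpha w(x)\le\kappa\}\,\alpha(dx)\le M\kappa. \tag{6}$$
The point $x=z$ contributes at most $\kappa$, because $w(z,z)\alpha\{z\}\le\alpha w(z)$.

The unit sphere has a $0.4$-net of size at most $6^d$. So $\mathbb R^d\setminus\{z\}$ is covered by $6^d$ cones with vertex $z$ removed, within each of which all angles are less than $\pi/3$. If $x,x'$ lie in one such cone $\Gamma$ and $\|x'-z\|\le\|x-z\|$, then $\|x'-x\|<\|z-x\|$. If moreover $w(x,z)>0$, the definition of $Q$ gives $w(x,x')=1$.

Let $E=\{x\in\Gamma:w(x,z)>0,\ \alpha w(x)\le\kappa\}$. For every $x\in E$,
$$\alpha\{x'\in\Gamma:\|x'-z\|\le\|x-z\|\}\le\alpha w(x)\le\kappa.$$
An increasing sequence of these sets covers $E$, so $\alpha(E)\le\kappa$. Summing over the cones proves (6), since $6^d+1\le M$.

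The first claim is (6) with $\alpha=\nu$ and $\kappa=q$. The second follows by integrating (6) with respect to $\nu(dz)$. ∎

The split according to cumulative density in the next proof is in the manner of Block, Rakhlin and Shetty (2024).

**Lemma 3.** *Let $\ell>0$, $L=e^\ell$ and $q=\min\{1,ML^3k/n\}$, so that $nq\le kL^3M_*$.*

*(a) $\overline{\mathbb P}(\iota_t\le\ell,\ p_t(X_t)>q)\le Le^{-k}+6/L$.*

*(b) Let $N^y_t(x)=\#\{s<t:Q_s(x)\le q,\ \iota_s>y\}$. For all $t$ and $y$,*
$$\mathbb E\big[N^y_t(X_t)\mathbf 1\{\iota_t\le\ell\}\big]\le kL^4M_*^2\,\tau(y).$$

*Proof.* (a) The event is empty if $q=1$. Assume $q<1$, which implies $L^2\le n$. Put
$$g_t=f_t\mathbf 1\{f_t\le L\},\qquad F_t=\sum_{s<t}g_s,\qquad \alpha_t(dz)=F_t(z)\,\nu(dz),\qquad E_t=\{x:\alpha_tw(x)\le4k\}.$$
For fixed $x$, the conditional probabilities of $\{Q_s(x)\le q\}$, $s<t$, sum to at least $\alpha_tw(x)$. By (5), $\mathbb P(p_t(x)>q,\ x\notin E_t)\le e^{-k}$. Equation (4) then gives
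$$\mathbb P(\iota_t\le\ell,\ p_t(X_t)>q)\le Le^{-k}+\mathbb E\int_{E_t}g_t\,d\nu.$$

For each $x$, we have $\sum_tg_t(x)\mathbf 1\{F_t(x)\le n/L\}\le n/L+L$. Where $F_t>n/L$, we have $g_t\le L^2F_t/n$. Lemma 2 gives $\alpha_t(E_t)\le4kM/q$ on every sample path. Hence
$$\sum_t\int_{E_t}g_t\,d\nu\le\frac nL+L+\frac{L^2}n\sum_t\alpha_t(E_t)\le\frac nL+L+\frac{4kML^2}q\le\frac{6n}L.$$
Averaging over $t$ proves (a).

(b) By (4), the independence of the $U_s$, and Lemma 2, the expectation is at most
$$L\sum_{s<t}\mathbb E\Big[\mathbf 1\{\iota_s>y\}\int w(x,X_s)\,\nu(dx)\Big]\le L\,n\tau(y)\min\{1,Mq\}.$$
Finally, $n\min\{1,Mq\}\le k\min\{n/k,M^2L^3\}\le kL^3M_*^2$. ∎

Below, we apply Lemma 1 at a fixed $x$ to a *class* of observations $\{s<t:y'<\iota_s\le y''\}$, where $y'=-\infty$ is allowed. This means that we take $Q_s=Q_s(x)$ for members of the class and $Q_s=\infty$ otherwise. Membership is determined by $\mathcal F_{s-1}$ and $X_s$, so the errors remain conditionally centered. The uniformity of $Q(x,Z,U)$ gives the density hypothesis with $B=e^{y''}$.

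*Proof of Proposition 5.* We have $\ell\ge2$ and $M_*^2\le e^\ell$. By Markov's inequality, $\tau(v)\le e^{-\theta(v-D)}\le e^{-\theta v/2}$ for $v\ge2D$.

Put $y=16\ell/\theta$. Since $|T_t|\le k$, we may assume $k>y$. Take $q$ from Lemma 3. Let class $0$ consist of the observations with $\iota_s\le y$. For $j\ge1$, let class $j$ consist of those with $2^{j-1}y<\iota_s\le2^jy$. For class $j$ we use
$$B_j=e^{2^jy},\qquad\kappa_j=k8^{-j},\qquad u_j=2^{j+1}y.$$
These values are admissible in Lemma 1, because $nB_jq/\kappa_j\le\exp(2^jy+3j+4\ell)\le e^{u_j}$.

We exclude four events. The last three are intersected with $\{\iota_t\le\ell\}$, and all probabilities refer to $\overline{\mathbb P}$.

1. The event $\iota_t>\ell$ has probability at most $e^{-\theta\ell/2}$.
2. The event $p_t(X_t)>q$ has probability at most $7e^{-\ell}$, by Lemma 3(a) and $k\ge2\ell$.
3. Consider the event that some class $j\ge1$ has more than $\kappa_j$ members with $Q_s(X_t)\le q$. By Lemma 3(b) and Markov's inequality, its probability is at most
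$$\sum_{j\ge1}8^je^{5\ell}\tau(2^{j-1}y)\le\sum_{j\ge1}8^je^{(5-4\cdot2^j)\ell}\le e^{-\ell}\sum_{j\ge1}8^je^{-2^j\ell}\le e^{-\ell}.$$
4. Consider the event that the conclusion of Lemma 1 fails at $x=X_t$ for some class. By (4), its probability is at most $18e^\ell\sum_{j\ge0}e^{-u_j}\le e^{-\ell}$.

These probabilities sum to at most $10e^{-\theta\ell/2}$. Outside the four events, $p_t(X_t)\le q$, and class $j$ contributes at most $\kappa_j$ terms to (2). For $j=0$, this holds because (2) has only $k$ terms. Thus
$$|T_t(X_t)|\le30\sum_{j\ge0}\sqrt{\kappa_ju_j}=60\sqrt{2ky}\le340\sqrt{k\ell/\theta}.\qquad∎$$

*Proof of Proposition 6.* Since $f\log(1/f)\le1/e$, the negative part of $\iota_s$ has mean at most $1/e$. Hence
$$\frac1n\sum_{s=1}^n\mathbb E\,\iota_s^+\le2D\qquad\text{and}\qquad\tau(y)\le\frac{2D}y. \tag{7}$$

*First bound.* Put $J=\lceil\log_2k\rceil$. Let class $0$ be $\{\iota_s\le1\}$, class $j$ be $\{2^{j-1}<\iota_s\le2^j\}$ for $1\le j\le J$, and class $J+1$ be $\{\iota_s>2^J\}$.

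Fix $x$, $t$ and $v\ge0$. Apply Lemma 1 to each class $j\le J$ and each $\kappa\in\{1,\dots,k\}$, with $q=1$ and $u=2^j+2\log n+v$. There are at most $n^2$ such pairs, so all the conclusions hold with probability at least $1-18e^{-v}$.

Let $N_j$ be the number of terms of (2) in class $j$. The squared contribution of class $J+1$ is at most $kN_{J+1}$. Moreover,
$$\sum_{j\le J}2^jN_j+kN_{J+1}\le k+2\sum_{s<t}\iota_s^+.$$
By the Cauchy–Schwarz inequality, with probability at least $1-18e^{-v}$,
$$T_t(x)^2\le900(J+2)\Big\{2\sum_{s<t}\iota_s^++k(1+2\log n+v)\Big\}. \tag{8}$$

Let $Z_t(x)$ be the smallest $v\ge0$ for which (8) holds. It is $\mathcal G_{t-1}$-measurable, and $\mathbb Ee^{Z_t(x)/2}\le19$. Jensen's inequality gives
$$\mathbb E\big[Z_t(X_t)/2-\iota_t\big]\le\log\mathbb E\frac{e^{Z_t(X_t)/2}}{f_t(X_t)}\le\log\int\mathbb Ee^{Z_t(x)/2}\,\nu(dx)\le\log19.$$
Combining this with (1), (7) and (8), we obtain
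$$\mathrm V\le\frac{C\log n\,(Dn+k\log n+kD)}{k^2}\le\frac{CDn\log^2n}{k^2}.$$

*Second bound.* Suppose that $\log k\ge55d$. Put $\ell=(\log k)/28$, so that $M\le e^\ell$, and put $y=\sqrt k=e^{14\ell}$. Take $q$ from Lemma 3. Lemma 1 applies to the class $\{\iota_s\le y\}$ with $\kappa=k$ and $u=2y$, because $ne^yq/k\le e^{y+4\ell}\le e^{2y}$.

We again exclude four events, with the last three intersected with $\{\iota_t\le\ell\}$.

1. The event $\iota_t>\ell$ has probability at most $2D/\ell$, by (7).
2. The event $p_t(X_t)>q$ has probability at most $7e^{-\ell}$, by Lemma 3(a).
3. The event $N_t^y(X_t)>k^{3/4}$ has probability at most $k^{1/4}e^{6\ell}\cdot2D/y=2De^{-\ell}$, by Lemma 3(b) and (7).
4. Failure of Lemma 1 at $x=X_t$ has probability at most $18e^{\ell-2y}\le18e^{-\ell}$, by (4).

Outside these events, $|T_t(X_t)|\le30\sqrt{2ky}+k^{3/4}\le44k^{3/4}$. On them, $|T_t(X_t)|\le k$. By (1),
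$$\mathrm V\le\frac{44^2}{\sqrt k}+\frac{2D}\ell+(25+2D)e^{-\ell}\le\frac{CD}{\log k}.\qquad∎$$
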